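\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\db}{\mathsf{b}}
\newcommand{\dw}{\mathsf{w}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Mean-Field Limits from Arbitrary Initializations]{On Mean-Field Limits of Deep Networks from Arbitrary Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

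\begin{document}

\begin{abstract}
The training of a wide two-layer network is governed by the empirical measure of its neurons. For deep networks, mean-field limits are known for initializations sampled in prescribed ways, but an intrinsic criterion has been missing. We give a necessary and sufficient one. Run color refinement on the weighted graph of the network and record the distribution of colors in each layer. For sigmoid and softplus networks of any fixed depth, a sequence of bounded initializations has a limit under stochastic gradient descent with layerwise learning rates if and only if these distributions converge. The same holds for tanh, SiLU and GELU under a nondegeneracy condition that cannot be dropped. The main step is necessity: the scalar predictions made during training determine the entire color distribution, even at infinite width. This distribution is therefore the minimal state of the training dynamics.
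\end{abstract}

\maketitle

\section{Introduction}

Mean-field theory describes wide neural networks in a regime where features are learned. With one hidden layer, the network is a cloud of neurons, and its training converges whenever the initial empirical measure converges \cite{MMN,CB}. It does not matter how the neurons were produced.

With more hidden layers, a weight belongs to two neurons at once and there is no obvious empirical measure. Existing theories deal with this by prescribing the initialization. Ara\'ujo, Oliveira and Yukimura \cite{AOY} and Sirignano and Spiliopoulos \cite{SS} treat independent weights. Fang, Lee, Yang and Zhang \cite{FLYZ} describe neurons by their features and use a tailored initialization. Nguyen and Pham \cite{NP} sample the neurons from auxiliary probability spaces, called a neuronal embedding. These are all sufficient conditions, and different embeddings can have the same dynamics. Three questions remain:
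\begin{align}
&\text{Which statistic of a deep network replaces the empirical measure?}\tag{Q1}\label{q1}\\
&\text{Could a smaller statistic also determine the outcome of training?}\tag{Q2}\label{q2}\\
&\text{Exactly which sequences of initializations have a mean-field limit?}\tag{Q3}\label{q3}
\end{align}

Our answers are phrased in terms of \emph{\textbf{color refinement}}, in the weighted form that records the total weight from a vertex to each color class \cite{GKMS,CLWLY}. Its output is equivalent to counts of trees \cite{Dv}, and it extends to graph limits \cite{GR}. The resulting topology is that of message-passing graph networks \cite{BLHVM}. Tree observables also govern non-exchangeable particle systems \cite{JPS}. For finite neural networks, Joudaki et al.\ \cite{Jou} showed that gradient descent preserves equitable partitions, which are the stable partitions of color refinement.

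These results make it plausible that colors are \emph{sufficient}. They give no way to prove \emph{necessity}. In \cite{BLHVM} a graph may be tested with every message-passing network. Here the architecture is fixed, all neurons in a layer receive the same commands, and only one output is observed.

\paragraph{\textbf{Our contributions}} We answer \eqref{q1}--\eqref{q3} for bounded initializations of fully connected networks of any fixed depth. As in \cite{NP}, each weight matrix and each bias vector has its own learning-rate schedule.
\begin{itemize}[leftmargin=*]
\item (State space) The layerwise distribution of colors, which we call the \emph{color law}, ranges over a compact space. It evolves autonomously under training, and all predictions depend continuously on it.
\item (Minimality) Two regular networks, of finite or infinite width, that always make the same predictions have the same color law. Every sigmoid or softplus network is regular.
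\item (Exact criterion) A uniformly regular sequence has a mean-field limit if and only if its color laws converge. If they do not, the predictions fail to converge on almost every sufficiently long training run.
\end{itemize}
The first item adapts methods from graph limits. To our knowledge, the other two are the first converse to a multilayer mean-field limit theorem. Their proof is an observability argument in the sense of \cite{HK}. Lie brackets of gradient fields were used for finite networks in \cite{MGP,ZLZ}, and combining brackets with polynomial approximation is an idea from ensemble control \cite{LK}.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:example} rules out two natural candidates for \eqref{q1}. Sections~\ref{sec:color} and~\ref{sec:converse} state the results, whose scope is discussed in Section~\ref{sec:conclusion}. The proofs are in the appendices.

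\section{Preliminaries}\label{sec:prelim}

\subsection{Networks of finite and infinite width}
Fix the input dimension $d$ and the number $L\ge1$ of hidden layers. The neurons of hidden layer $l$ form a probability space $\Omega_l$. Let $\Omega_0=\{1,\dots,d\}$ carry the uniform measure, and let $\Omega_{L+1}$ be a point. A \emph{network} $\theta$ consists of these spaces and of
\[
W^l\in L^\infty(\Omega_l\times\Omega_{l-1}),\qquad b^l\in L^\infty(\Omega_l),\qquad 1\le l\le L+1.
\]
It is \emph{finite} if every $\Omega_l$ is finite and uniform. We write $\cN_R$ for the networks whose parameters are bounded by $R$ in absolute value.

Let $\av{g}$ denote the mean of $g$. A kernel acts by $(Wg)(i)=\av{W(i,\cdot)g}$, its adjoint is $W^*$, and $(g\otimes g')(i,j)=g(i)g'(j)$. For an activation $\sigma$ and an input $h^0=x\in\bR^d$, the forward and backward passes are
\begin{align*}
z^l&=W^lh^{l-1}+b^l, & h^l&=\sigma(z^l), & f(\theta,x)&=z^{L+1},\\
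\delta^{L+1}&=1, & \delta^l&=\sigma'(z^l)\,(W^{l+1})^*\delta^{l+1}.
\end{align*}

\subsection{Training runs}
A step of stochastic gradient descent (SGD) on a sample $(x,y)$, with rates $\eta,\xi\in\bR^{L+1}$, is the simultaneous update
\begin{equation}\label{eq:sgd}
W^l\leftarrow W^l+\eta^l\,(y-f)\,\delta^l\otimes h^{l-1},\qquad
b^l\leftarrow b^l+\xi^l\,(y-f)\,\delta^l .
\end{equation}
For a finite network this is SGD on the squared loss in the mean-field scaling.

A \emph{run} $\pi$ of length $T$ lists $T$ tuples $(x,y,\eta,\xi)$ and a test input. It is thus a point of a Euclidean space. Let $\Psi(\theta,\pi)$ be the prediction on the test input after the $T$ steps. We write $\theta\sim\theta'$ if $\Psi(\theta,\pi)=\Psi(\theta',\pi)$ for all runs. Zero and negative rates are allowed only for convenience; see Theorem~\ref{thm:limit}(iii).

\subsection{Activations}
We call $\sigma:\bR\to\bR$ \emph{admissible} if it is real analytic and not affine, and $\sigma''$ is integrable. A \emph{mirror} of $\sigma$ is an identity $\sigma(c-s)=\lambda\sigma(s)$ with $\lambda=\pm1$. There is at most one, since two would make $|\sigma''|$ periodic. Put
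\[
J=\{s:\sigma(s)\sigma'(s)\ne0\},\quad\text{intersected with $(c/2,\infty)$ if there is a mirror.}
\]
Sigmoid and softplus have $J=\bR$. For SiLU and GELU, $J$ omits two points. For tanh, $J=(0,\infty)$.

The restriction to a half-line is a normalization. Replacing a neuron's bias $b$ by $c-b$, negating its incoming weights and multiplying its outgoing weights by $\lambda$ preserves $f$ and commutes with \eqref{eq:sgd}. So every neuron can be oriented to have preactivation at least $c/2$ at $x=0$.

\begin{definition}[Regular network]
A network is regular if $z^l(0)\in J$ almost everywhere, for $1\le l\le L$. A sequence $(\theta_n)$ is uniformly regular if for every $\epsilon>0$ there is a compact $K\subset J$ such that, for all large $n$ and $1\le l\le L$, the set $\{z^l(0)\notin K\}$ has measure at most $\epsilon$ in $\theta_n$.
\end{definition}

If $J=\bR$, every sequence in $\cN_R$ is uniformly regular. For other activations, suppose that $\theta_n\in\cN_R$ has widths at least $n$, and biases drawn from a fixed atomless law, independently of each other and of the weights. After orientation, the sequence is almost surely uniformly regular, by Hoeffding's inequality and the Borel--Cantelli lemma.

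\paragraph{\textbf{The questions made precise}} Questions \eqref{q1} and \eqref{q2} ask for a complete invariant of $\sim$. Question \eqref{q3} asks when $\Psi(\theta_n,\pi)$ converges for every run $\pi$.

\section{Natural Summaries of the Weights May Fail}\label{sec:example}

One could summarize a network by its function and its weight histograms. One could also keep the whole network up to relabeling, and compare different widths in the normalized operator norm, as in \cite{MDEMV}. For our questions the first choice is too coarse and the second is too fine.

\begin{lemma}
There are finite sigmoid networks $\theta_1,\theta_2,\theta_3$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\theta_1$ and $\theta_2$ have the same function, the same biases, and the same weight histogram in every row and column, but $\theta_1\not\sim\theta_2$.
\item $\theta_2\sim\theta_3$, but their middle layers are at operator distance $1$ under every relabeling.
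\end{enumerate}
\end{lemma}

\begin{proof}
Take $d=1$ and $L=2$. Let $\Omega_1=\{\pm1\}$ have coordinate $v$, and let $\Omega_2=\{\pm1\}^2$ have coordinates $(a,u)$. Use input weights $1$, output weights $a$ and zero biases. The three middle layers are $a\otimes v$, $u\otimes v$ and $0$.

All three networks compute $0$ and have $\delta^2=a/4$. Hence $\delta^1=\sigma'(x)v/4$ in $\theta_1$, while $\delta^1=0$ in $\theta_2$. Take one step on $(x,1)$. At zero rates, the derivative of the new prediction at $x$ with respect to $\xi^1$ is $\av{(\delta^1)^2}$. This proves (i).

The kernel $u\otimes v$ annihilates constants, and its adjoint annihilates functions of $a$. By induction on the steps, $\theta_2$ and $\theta_3$ have the same forward and backward passes, constant on $\Omega_1$ and depending only on $a$ on $\Omega_2$. Since $u\otimes v$ has operator norm $1$, this proves (ii).
\end{proof}

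Replicating the neurons gives the same examples at arbitrarily large widths.

\section{The Color Law of a Network}\label{sec:color}

The \emph{attributes} of a neuron in hidden layer $l$ are its bias, its $d$ input weights if $l=1$, and its output weight if $l=L$.

\begin{definition}[Color law]
The tree features are the smallest families $\cG_1,\dots,\cG_L$ of formal expressions such that:
\begin{enumerate}[label=(\roman*)]
\item $\cG_l$ contains $1$ and the attributes of layer $l$, and is closed under products;
\item $W^l\cG_{l-1}\subset\cG_l$ and $(W^l)^*\cG_l\subset\cG_{l-1}$ for $2\le l\le L$.
\end{enumerate}
In a network $\theta$, each $g\in\cG_l$ evaluates to a function on $\Omega_l$. The color of $i\in\Omega_l$ is the sequence $(g(i))_{g\in\cG_l}$, and $\mu_l$ is its distribution. The color law is $\mu(\theta)=(\mu_1,\dots,\mu_L,b^{L+1})$.
\end{definition}

We call the means $\av{g}$, together with $b^{L+1}$, the \emph{tree moments}. There are countably many features, each is bounded on $\cN_R$, and they are closed under products. So on $\cN_R$, weak convergence of color laws is equivalent to convergence of all tree moments. For $L=1$, the measure $\mu_1$ is the usual empirical measure in redundant coordinates.

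\begin{theorem}\label{thm:compact}
Every sequence in $\cN_R$ has a subsequence whose color laws converge to $\mu(\theta)$ for some $\theta\in\cN_R$.
\end{theorem}

\begin{theorem}\label{thm:suff}
Let $\sigma\in C^1(\bR)$ and fix a run. The prediction, and each tree moment of the trained network, is a uniform limit on $\cN_R$ of polynomials in the tree moments of the initialization.

If $\sigma$ is admissible, the same holds at every time $t\ge0$ for the mean-field gradient flow of the squared loss on any compactly supported data distribution.
\end{theorem}

This answers \eqref{q1}. It also explains why sampled initializations have limits. Draw $n_l$ neurons independently from each layer of a network $\theta$. A tree moment of the sample is an average over the placements of a fixed tree. Up to a fraction $O(1/\min_l n_l)$, placements are injective and pairs of placements are disjoint. So the moment converges in mean square to that of $\theta$. The same count shows that i.i.d.\ hidden weights can be replaced by their mean, which accounts for the degeneracy of i.i.d.\ initializations found in \cite{AOY,NP}.

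\section{Training Determines the Color Law}\label{sec:converse}

Our main result answers \eqref{q2}: no part of the color law can be discarded.

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible, and let $\theta,\theta'$ be regular networks, possibly on different probability spaces. Then $\theta\sim\theta'$ if and only if $\mu(\theta)=\mu(\theta')$.
\end{theorem}

The proof studies the set of all equivalent pairs. SGD directions are tangent to this set, and so are their Lie brackets. Working from the output toward the input, we build tangent directions that act on each neuron through an arbitrary function of its preactivation. Further brackets multiply features and pass them between layers. This produces every tree feature, and differentiating the output then reveals its mean.

Together with compactness, this gives the answer to \eqref{q3}.

\begin{theorem}\label{thm:limit}
Let $\sigma$ be admissible and let $(\theta_n)$ be a uniformly regular sequence in $\cN_R$. The following are equivalent:
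\begin{enumerate}[label=(\roman*)]
\item The color laws $\mu(\theta_n)$ converge.
\item There is $\theta\in\cN_R$ with $\Psi(\theta_n,\pi)\to\Psi(\theta,\pi)$ for every run $\pi$.
\item For infinitely many $T$, the runs of length $T$ on which $\Psi(\theta_n,\pi)$ converges have positive Lebesgue measure.
\end{enumerate}
\end{theorem}

By (iii), failure of the limit does not require adversarial training. Suppose the color laws do not converge, and draw a sufficiently long run from any density. For example, all rates may be drawn within one percent of a common positive value. Then the predictions almost surely fail to converge.

For finite networks, the invariant is the one computed by ordinary color refinement.

\begin{corollary}\label{cor:finite}
Let $\sigma$ be admissible. Two regular finite networks satisfy $\theta\sim\theta'$ if and only if they have the same output bias and their hidden layers can be partitioned into corresponding classes such that:
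\begin{enumerate}[label=(\roman*)]
\item corresponding classes have the same measure, and all their neurons have the same attributes;
\item for $2\le l\le L$ and classes $C$ in layer $l-1$ and $C'$ in layer $l$, the functions $W^l1_C$ and $(W^l)^*1_{C'}$ are constant on classes, with the same values in both networks.
\end{enumerate}
\end{corollary}

\begin{remark}
Regularity cannot be dropped. Suppose $\sigma(0)=0$ and $L\ge2$. In each of layers $1$ and $2$, take a group of neurons with zero bias, and let the only nonzero weights touching these groups be those between them. Then $h=\delta=0$ on both groups throughout training. The weights between the groups change the color law but affect no prediction.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The color law is the deep counterpart of the empirical measure. It determines training and, for regular networks, is determined by it. Our results are qualitative and concern bounded weights in the mean-field scaling, so they do not replace the convergence rates known for sampled initializations. The converse uses finite steps and the freedom to vary the learning rates separately, however slightly. We have not proved it for one shared learning rate, for gradient flow alone, or for ReLU.

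\appendix

\section{Proofs for Section~\ref{sec:color}}

The limit network is built on the space of colors, following the approach of \cite{GR} for graphons.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
The colors of layer $l$ lie in a countable product $Q_l$ of compact intervals that depend only on $R$. Let $q_g$ be the coordinate indexed by $g$. For the $n$-th network, let $\mu_l^n$ be the color distribution. For $2\le l\le L$, let $\nu^n_l$ be the image on $Q_l\times Q_{l-1}$ of the signed measure with density $W^l$. Then $|\nu_l^n|\le R\,\mu_l^n\otimes\mu_{l-1}^n$.

Pass to a subsequence along which the output biases converge and these measures have weak limits $\mu_l,\nu_l$. The inequality passes to the limit, so $\nu_l$ has a density $W^l$ with respect to $\mu_l\otimes\mu_{l-1}$, bounded by $R$. Define $\theta$ on the spaces $(Q_l,\mu_l)$ using these kernels, the limiting output bias, and the attributes given by the corresponding coordinates.

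It remains to see that each feature $g$ evaluates in $\theta$ to $q_g$ almost everywhere. We use induction on $g$. The relations $q_1=1$ and $q_{gg'}=q_gq_{g'}$ define closed sets of full measure, so they survive the limit. For continuous $\varphi$ and $g\in\cG_{l-1}$,
\[
\int\varphi\otimes q_g\,d\nu_l^n=\int\varphi\,q_{W^lg}\,d\mu_l^n .
\]
In the limit this gives $W^lq_g=q_{W^lg}$. The adjoint is handled in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $\cP$ be the uniform closure on $\cN_R$ of the polynomials in tree moments. For $1\le l\le L$, let $\cP_l$ be the closure of the span of $\{pg:p\in\cP,\ g\in\cG_l\}$ in the norm $\sup_{\theta\in\cN_R}\|\cdot\|_\infty$. Put $\cP_0=\cP^d$ and $\cP_{L+1}=\cP$.

These are algebras. By the Weierstrass theorem they are closed under composition with continuous functions. Taking means maps $\cP_l$ into $\cP$. The initial kernel $W^l$ maps $\cP_{l-1}$ into $\cP_l$, and its adjoint maps $\cP_l$ into $\cP_{l-1}$. For $l=1$ and $l=L+1$, this holds because input and output weights are attributes.

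We claim that after each step the biases lie in $\cP_l$, and the $l$-th kernel is $W^l$ plus a finite sum of terms $g\otimes g'$ with $g\in\cP_l$, $g'\in\cP_{l-1}$. Since $(g\otimes g')h=g\av{g'h}$, such a kernel has the same mapping properties as $W^l$. So if the claim holds before a step, then $z^l,h^l,\delta^l\in\cP_l$ and $f\in\cP$, and \eqref{eq:sgd} preserves the claim. The final prediction and the final tree moments therefore lie in $\cP$. The same argument covers minibatch steps.

Gradient flow is the differential equation whose right-hand side is the expectation of the increment in \eqref{eq:sgd} with unit rates. Below, all constants depend only on $R,t,d,L,\sigma$ and the data distribution. The loss decreases, and the squared $L^2$ displacement of the parameters up to time $t$ is at most $t$ times the initial loss. As $\sigma'$ is bounded, the norms $\|h^l\|_2$ and $\|\delta^l\|_2$ stay bounded on the data.

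For a hidden neuron $i$, put
\[
r_i=1+|b^l(i)|+\|W^l(i,\cdot)\|_2+\|W^{l+1}(\cdot,i)\|_2 .
\]
Then $|h^l(i)|+|\delta^l(i)|\le Cr_i$, and hence $|\dot r_i|\le C'r_i$. Gr\"onwall's inequality bounds $h^l$ and $\delta^l$ in $L^\infty$, and therefore bounds all parameters in $L^\infty$. On bounded sets, the increment is Lipschitz in the parameters and in the sample, uniformly over the spaces $\Omega_l$. So Euler schemes that use finitely supported approximations of the data converge to the flow in $L^\infty$, uniformly on $\cN_R$. Each such scheme is a finite sequence of minibatch steps.
\end{proof}

\section{Proofs for Section~\ref{sec:converse}}

Throughout, $\sigma$ is admissible. We first prove two facts about $\sigma$ alone.

\subsection{Two approximation lemmas}

\begin{lemma}\label{lem:translates}
For every $\epsilon>0$ and compact $K\subset\bR$, the functions $\sigma'(\cdot+t)$ with $|t|<\epsilon$ span a dense subspace of $C(K)$.
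\end{lemma}

\begin{proof}
Suppose a signed measure $\nu$ on $K$ annihilates them. By analyticity, $\int\sigma'(s+t)\,d\nu(s)=0$ for all real $t$. Differentiating gives the same identity for $\sigma''$. The Fourier transform of $\sigma''\in L^1$ is nonzero on some interval. So the entire function $\hat\nu$ vanishes on an interval, and $\nu=0$.
\end{proof}

Let $\cM$ be the set of smooth functions with compact support in $\{\sigma\sigma'\ne0\}$ that satisfy $m(c-s)=m(s)$ if $\sigma$ has a mirror. Every function in $C_c^\infty(J)$ is the restriction to $J$ of an element of $\cM$.

\begin{lemma}\label{lem:planar}
Let $\fg$ be a Lie algebra of smooth vector fields on the $(a,z)$-plane that contains every smooth, locally uniform limit of its elements. Suppose that it contains
\[
A=\sigma(z)\,\partial_a,\qquad B=a\sigma'(z)\,\partial_z,\qquad C=\sigma(z)\sigma'(z)\,\partial_z .
\]
Then $m(z)A\in\fg$ and $m(z)C\in\fg$ for all $m\in\cM$.
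\end{lemma}

\begin{proof}
Let $m_k=C^k(\sigma'^2)$ for $k\ge0$. These are functions of $z$, symmetric under the mirror if there is one. We first determine which points they separate.

If $z(t)$ solves $\dot z=\sigma\sigma'(z)$, then $m_k(z(0))$ is the $k$-th derivative at $0$ of the analytic function $\sigma'(z(t))^2$. Since $\sigma$ is not affine,
\begin{equation}\label{eq:nonzero}
m_k(s)=0\ \text{for all }k\ge1\quad\Longleftrightarrow\quad\sigma\sigma'(s)=0 .
\end{equation}

Suppose all the $m_k$ agree at two points of $\{\sigma\sigma'\ne0\}$, and let $z(t),\tilde z(t)$ be the solutions starting there. For small $t$ we have $\sigma'(\tilde z)=\varepsilon\sigma'(z)$ with a fixed sign $\varepsilon$. As $\frac{d}{dt}\log|\sigma(z)|=\sigma'(z)^2$, also $\sigma(\tilde z)=\lambda\sigma(z)$ for a constant $\lambda\ne0$. The differential equation now gives $\tilde z=\alpha z+\gamma$, with $\alpha=\lambda\varepsilon$ and a constant $\gamma$. By analyticity,
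\[
\sigma(\alpha s+\gamma)=\lambda\sigma(s),\qquad \sigma'(\alpha s+\gamma)=\varepsilon\sigma'(s)\qquad(s\in\bR).
\]
If $|\alpha|\ne1$, iterating the affine map or its inverse toward the fixed point shows that $|\sigma'|$ is constant. If $\alpha=1$ and $\gamma\ne0$, then $|\sigma''|$ is periodic. Both contradict admissibility. So the two points are equal or are exchanged by a mirror.

Together with \eqref{eq:nonzero}, this shows that each $m\in\cM$ is constant on the common level sets of the $m_k$. By the Stone--Weierstrass theorem, $m$ is a locally uniform limit of polynomials in the $m_k$.

Now $C-[A,B]=am_0\partial_a$, and repeated brackets with $C$ give $am_k\partial_a\in\fg$. For $\varphi=\varphi(z)$ we have $[\varphi\partial_a,am_k\partial_a]=m_k\varphi\,\partial_a$. Starting from $A$ and passing to the limit, we obtain $mA\in\fg$ for all $m\in\cM$. Hence $\fg$ also contains
\[
E_m:=[mA,B]=mC-a\,(m\sigma'^2+Cm)\,\partial_a,\qquad [E_m,am_k\partial_a]=a\,m\,m_{k+1}\,\partial_a .
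\]

Let $n\in\cM$. By \eqref{eq:nonzero} and compactness, some finite sum $S=\sum_{k=1}^Nm_k^2$ is positive on the support of $n$. Then $n=\sum_{k=1}^N(nm_k/S)\,m_k$ with $nm_k/S\in\cM$, so $an\partial_a\in\fg$. Taking $n=m\sigma'^2+Cm$ and adding $E_m$ yields $mC\in\fg$.
\end{proof}

\subsection{The set of equivalent pairs}
Fix the probability spaces of two networks. The pairs $\Theta=(\theta,\theta')$ on these spaces form a Banach space under the $L^\infty$ norm. Let
\[
\cZ=\{(\theta,\theta'):\theta\sim\theta'\}.
\]
Composition with a smooth function is a smooth map on $L^\infty$, and composition with an analytic function is analytic. Thus $\cZ$ is the common zero set of the analytic functions $\Psi(\theta,\pi)-\Psi(\theta',\pi)$.

From now on, a function on layer $l$ is a pair of functions, one for each network, and all operations act separately on the two components. We call $g$ \emph{balanced} if its two means are equal. Let $\db_l[g]$ be the direction that adds $g$ to $b^l$, and $\dw_l[K]$ the direction that adds $K$ to $W^l$. In each network, the derivatives of $f$ in these directions are
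\begin{equation}\label{eq:df}
Df\big(\db_l[g]\big)=\av{\delta^lg},\qquad Df\big(\dw_l[g\otimes g']\big)=\av{\delta^lg}\av{g'h^{l-1}} .
\end{equation}

For $\Theta\in\cZ$, let $T_\Theta$ be the intersection of the kernels of $D\Phi(\Theta)$, over all smooth real functions $\Phi$ defined near $\Theta$ that vanish on $\cZ$. It is a closed subspace. A smooth vector field $V$ on an open set $\cU$ is \emph{tangent} if $V(\Theta)\in T_\Theta$ for all $\Theta\in\cZ\cap\cU$. We do not assume that $\cZ$ is a manifold.

Fix an input $x$, which we suppress from the notation, and put
\[
X^l=\dw_l[\delta^l\otimes h^{l-1}],\qquad Y^l=\db_l[\delta^l].
\]

\begin{lemma}\label{lem:tangent}
Let $\cU$ be open and $\Theta\in\cZ\cap\cU$.
\begin{enumerate}[label=(\alph*)]
\item The Lie bracket of two tangent fields on $\cU$ is tangent.
\item Let $V_\epsilon$ be a smooth family of tangent fields on $\cU$, and suppose that $V_\epsilon(\Theta+\epsilon v)=v$ for small $\epsilon$. Then $\Theta+\bR v\subset\cZ$.
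\item If the constant field $v$ is tangent on $\cU$, then $\Theta+v\in\cZ$. If moreover $\Theta+v\in\cU$, then $T_{\Theta+v}=T_\Theta$.
\item If $v$ is a linear combination of the vectors $X^k(\Theta)$ and $Y^k(\Theta)$, then $v\in T_\Theta$ and $D_vY^l(\Theta)\in T_\Theta$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Phi$ vanishes on $\cZ$ and $V$ is tangent, then the derivative $V\Phi$ vanishes on $\cZ\cap\cU$. This gives (a).

For (b), let $\Phi_0=\Psi(\theta,\pi)-\Psi(\theta',\pi)$ for some run $\pi$, and put $\Phi_{n+1}=(\partial_\epsilon+V_\epsilon)\Phi_n$. By induction, $\Phi_n(\epsilon,\cdot)$ vanishes on $\cZ\cap\cU$ for all small $\epsilon$. The $n$-th derivative at $0$ of the analytic function $\epsilon\mapsto\Phi_0(\Theta+\epsilon v)$ is $\Phi_n(0,\Theta)=0$. So this function vanishes on $\bR$.

For (c), apply (b) to $v$ and $-v$. Translation by $v$ then maps a neighborhood of $\Theta$ in $\cZ$ bijectively onto a neighborhood of $\Theta+v$ in $\cZ$.

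For (d), both networks have the same output $f$ at $x$. A step with label $y=f+1$ and suitable rates moves $\Theta$ to $\Theta+v$, and steps preserve $\cZ$. So $\cZ$ contains the whole affine space through $\Theta$ spanned by the $X^k(\Theta)$ and $Y^k(\Theta)$. If $\Phi$ vanishes on $\cZ$, it follows that $D\Phi(v)=0$ and $D^2\Phi(v,Y^l)=0$ at $\Theta$. In particular $v\in T_\Theta$, and the field $Y^l$ is tangent. Thus $Y^l\Phi$ vanishes on $\cZ$. Differentiating it along $v$ gives
\[
0=D^2\Phi(v,Y^l)+D\Phi(D_vY^l)=D\Phi(D_vY^l).\qedhere
\]
\end{proof}

\subsection{Acting on one layer}
For $1\le l\le L+1$, let $\cU_l$ be the open set of pairs for which $z^l,\dots,z^L$ take their values, almost everywhere, in a compact subset of $J$. Thus $\cU_1\subset\dots\subset\cU_{L+1}$, and $\cU_{L+1}$ is the whole space. Let
\[
\Lambda_l=\operatorname{span}\big(\{\db_k[1]:k\ge l\}\cup\{\dw_k[1\otimes1]:k>l\}\big).
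\]
Let $\Delta_l(\Theta)$ be the closed span in $L^\infty$ of the functions $\delta^l(\Theta+v)$ with $v\in\Lambda_l$. By analyticity and the Hahn--Banach theorem, restricting $v$ to any neighborhood of $0$ gives the same closed span.

\begin{lemma}\label{lem:layer}
Let $1\le l\le L+1$ and $\Theta\in\cZ\cap\cU_l$.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda_l\subset T_\Theta$.
\item $1\in\Delta_l(\Theta)$. If $l\le L$, then $\varphi(z^l)\in\Delta_l(\Theta)$ for every continuous $\varphi$.
\item If $l\ge2$ and $g\in\Delta_l(\Theta)$, then $T_\Theta$ contains $\dw_l[g\otimes h^{l-1}]$ and $\db_{l-1}[\sigma'(z^{l-1})(W^l)^*g]$.
\item If $l\ge2$ and $m\in\cM$, then $T_\Theta$ contains $\dw_l[1\otimes(m\sigma)(z^{l-1})]$ and $\db_{l-1}[(m\sigma\sigma')(z^{l-1})]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $l$, proving each part for all $\Theta\in\cZ\cap\cU_l$ before the next.

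(a) For $l=L+1$ we have $\db_{L+1}[1]=Y^{L+1}$. For $l\le L$, use (a) and (d) at level $l+1$. In (d), choose $m$ equal to $1/\sigma$, and then to $1/(\sigma\sigma')$, on a compact subset of $J$ containing the values of $z^l$.

By Lemma~\ref{lem:tangent}(c), it follows that
\begin{equation}\label{eq:shift}
\Theta+\Lambda_l\subset\cZ,\qquad T_{\Theta+v}=T_\Theta\quad\text{for small }v\in\Lambda_l .
\end{equation}

(b) The case $l=L+1$ is clear, so let $l\le L$. Since $1\in\Delta_{l+1}(\Theta)$, there is $v\in\Lambda_{l+1}$ such that the two means of $\delta^{l+1}(\Theta+v)$ are not both zero. This shift does not change $z^l$.

The two outputs agree on $\Theta+\Lambda_l$. Differentiate them at $\Theta+v$ along $\db_{l+1}[1]$ and $\dw_{l+1}[1\otimes1]$. By \eqref{eq:df}, $\delta^{l+1}$ is balanced there, with a mean $p\ne0$, and $h^l$ is balanced, with some mean $q$. The further shift
\[
\dw_{l+1}[1\otimes1]-q\,\db_{l+1}[1]\in\Lambda_l
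\]
leaves $z^{l+1}$ and $\delta^{l+1}$ unchanged and adds $p\,\sigma'(z^l)$ to $\delta^l$. Hence $\sigma'(z^l)\in\Delta_l(\Theta)$.

Apply this to $\Theta+t\,\db_l[1]$, which lies in $\cZ\cap\cU_l$ for small $t$ and has the same $\Delta_l$. We get $\sigma'(z^l+t)\in\Delta_l(\Theta)$, and Lemma~\ref{lem:translates} gives (b).

(c) By \eqref{eq:shift}, the vectors $X^l(\Theta+v)$ and $Y^{l-1}(\Theta+v)$ lie in $T_\Theta$ for small $v\in\Lambda_l$. Such shifts change neither $W^l$ nor $z^{l-1}$. So these are the two vectors in (c) with $g=\delta^l(\Theta+v)$. Both depend linearly and continuously on $g$, and $T_\Theta$ is closed.

(d) Put $a=(W^l)^*1$ and $z=z^{l-1}$. Lift a smooth planar field $P\partial_a+Q\partial_z$ to the field
\[
\dw_l[1\otimes P(a,z)]+\db_{l-1}[Q(a,z)].
\]
Along the lift, every neuron of layer $l-1$ satisfies $\dot a=P(a,z)$ and $\dot z=Q(a,z)$. Lifting therefore preserves brackets. Let $\fg$ be the Lie algebra of planar fields whose lifts are tangent on $\cU_l$. It contains its smooth, locally uniform limits, because $a$ and $z$ are bounded at each pair and each $T_\Theta$ is closed. By (c) with $g=1$, it contains $A$ and $B$.

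To see that $C\in\fg$, we must show that $\db_{l-1}[\sigma\sigma'(z^{l-1})]\in T_\Theta$. A small shift in $\Lambda_l$ changes neither this vector nor $T_\Theta$. So by (b) we may assume that $\delta^l$ is not zero.

Differentiate the two outputs along $Y^l$ and $X^l$. By \eqref{eq:df}, $(\delta^l)^2$ is balanced, with a mean $p>0$, and $(h^{l-1})^2$ is balanced, with some mean $q$. Moving along $v=X^l(\Theta)-qY^l(\Theta)$ leaves $z^l$ and $\delta^l$ unchanged. Therefore
\[
D_vY^{l-1}=\db_{l-1}\big[\sigma'(z^{l-1})\,(\delta^l\otimes h^{l-1})^*\delta^l\big]=p\,\db_{l-1}[\sigma\sigma'(z^{l-1})].
\]
This lies in $T_\Theta$ by Lemma~\ref{lem:tangent}(d). So $C\in\fg$, and Lemma~\ref{lem:planar} gives (d).
\end{proof}

These infinitesimal moves extend to finite moves, even discontinuous ones.

\begin{lemma}\label{lem:move}
Let $1\le l\le L$ and $\Theta\in\cZ\cap\cU_{l+1}$, with $z^l\in J$ almost everywhere. Then $\Theta+\db_l[\psi(z^l)]\in\cZ$ for every bounded Borel function $\psi$ on $J$.
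\end{lemma}

\begin{proof}
First let $\psi\in C_c^\infty(J)$. For small $\epsilon$, the map $\mathrm{id}+\epsilon\psi$ is a diffeomorphism of $J$ that is the identity outside the support of $\psi$. Choose a smooth family $m_\epsilon\in\cM$ with
\[
m_\epsilon\sigma\sigma'=\psi\circ(\mathrm{id}+\epsilon\psi)^{-1}\quad\text{on }J .
\]
By Lemma~\ref{lem:layer}(d), the fields $V_\epsilon=\db_l[(m_\epsilon\sigma\sigma')(z^l)]$ are tangent on $\cU_{l+1}$. They satisfy $V_\epsilon(\Theta+\epsilon v)=v$ for $v=\db_l[\psi(z^l(\Theta))]$. So Lemma~\ref{lem:tangent}(b) applies.

A bounded Borel function on $J$ is an almost-everywhere limit of uniformly bounded functions in $C_c^\infty(J)$, with respect to the sum of the two laws of $z^l$. By dominated convergence, all predictions pass to this limit.
\end{proof}

\subsection{Recovering all tree moments}
From here on, $z^l$ and $\cU_l$ refer to the input $x=0$.

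\begin{lemma}\label{lem:trees}
If $(\theta,\theta')\in\cZ\cap\cU_1$, then $\mu(\theta)=\mu(\theta')$.
\end{lemma}

\begin{proof}
\emph{Step 1: tangent fields.} The following fields are tangent on $\cU_1$:
\begin{align}
&\db_l[\varphi(z^l)] && (\varphi\in C^\infty(J),\ 1\le l\le L),\label{f1}\\
&\db_l[W^lz^{l-1}] && (2\le l\le L),\label{f2}\\
&\db_{l-1}[\sigma'(z^{l-1})(W^l)^*z^l] && (2\le l\le L),\label{f3}\\
&\db_L[\sigma'(z^L)(W^{L+1})^*1],\qquad \db_1[W^1x] && (x\in\bR^d).\label{f4}
\end{align}
Indeed, \eqref{f1} follows from Lemma~\ref{lem:layer}(d) with a cutoff. Field \eqref{f2} is the bracket of $\db_{l-1}[1/\sigma'(z^{l-1})]$ with $\db_l[z^l]$. Field \eqref{f3} and the first field in \eqref{f4} come from Lemma~\ref{lem:layer}(b) and (c).

For the last field, fix $\Theta\in\cZ\cap\cU_1$. The condition defining $\cU_1$ also holds for $\Theta$ at every small input $x$. Lemma~\ref{lem:layer}, applied at that input, gives $\db_1[z^1(x)]\in T_\Theta$. Subtract $\db_1[z^1(0)]$ and use linearity in $x$.

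\emph{Step 2: rounding.} For $l=1,\dots,L$ in this order, use Lemma~\ref{lem:move} to round $z^l$ to a fine grid. Each move leaves the earlier layers unchanged. If the grid is fine enough, the pair stays in $\cZ\cap\cU_1$ and moves arbitrarily little. Tree moments are continuous, so it suffices to treat a pair $\Theta_0$ at which every $z^l$ takes finitely many values.

\emph{Step 3: generating the features.} Choose an open ball $\cO\subset\cU_1$ around $\Theta_0$ on which each $z^l$ varies by less than a third of the grid spacing. Let $\cV_l$ be the space of smooth maps $g$, from $\cO$ to functions on layer $l$, such that $g$ does not depend on any bias and $\db_l[g]$ is tangent on $\cO$.

If $g\in\cV_k$ and $\db_l[G]$ is tangent, then their bracket is the tangent field
\begin{equation}\label{eq:bracket}
\big[\db_k[g],\db_l[G]\big]=\db_l\big[D_{\db_k[g]}G\big].
\end{equation}
The other term of the bracket vanishes because $g$ does not depend on the biases. We now obtain five closure properties.
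\begin{itemize}[leftmargin=*]
\item \emph{Labels.} For every $\chi:\bR\to\bR$, the constant map $\chi(z^l(\Theta_0))$ lies in $\cV_l$. On $\cO$ it equals $\varphi(z^l)$ for a smooth $\varphi$ that is constant near each grid point, so \eqref{f1} applies.
\item \emph{Products.} Let $g,g'\in\cV_l$. Applying \eqref{eq:bracket} twice to $\db_l[(z^l)^2/2]$ gives $gg'\in\cV_l$.
\item \emph{Forward messages.} Let $g\in\cV_{l-1}$, with $2\le l\le L$. Applying \eqref{eq:bracket} to \eqref{f2} gives $W^lg\in\cV_l$.
\item \emph{Backward messages.} Let $g\in\cV_l$, with $2\le l\le L$. Applying \eqref{eq:bracket} to \eqref{f3} shows that $\db_{l-1}[\sigma'(z^{l-1})(W^l)^*g]$ is tangent. By \eqref{eq:shift}, at each $\Theta\in\cZ\cap\cO$ we may replace $z^{l-1}$ by $z^{l-1}+t$ for small $t$. Approximating $1$ by Lemma~\ref{lem:translates} gives $(W^l)^*g\in\cV_{l-1}$.
\item \emph{Input and output weights.} The second field in \eqref{f4} puts the input weights in $\cV_1$. Removing the factor $\sigma'$ from the first, as in the preceding item, puts the output weights in $\cV_L$.
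\end{itemize}
At $\Theta_0$ we have $b^1=z^1$, and $b^l=z^l-W^l\sigma(z^{l-1})$ for $l\ge2$. So the hidden biases of $\Theta_0$ are values at $\Theta_0$ of elements of $\cV_l$. By induction on the expression, so is every tree feature of $\Theta_0$.

\emph{Step 4: reading off the means.} Let $g_0$ be the value at $\Theta_0$ of an element of $\cV_l$. By \eqref{eq:shift}, $\db_l[g_0]\in T_{\Theta_0+v}$ for small $v\in\Lambda_l$. The difference of the two outputs vanishes on $\cZ$, so \eqref{eq:df} shows that $\delta^l(\Theta_0+v)\,g_0$ is balanced. Since $1\in\Delta_l(\Theta_0)$, the function $g_0$ is itself balanced.

Thus every tree feature has the same mean in both networks. So does $\sigma(z^L)(W^{L+1})^*1$, by Step 3. Its mean is $f-b^{L+1}$, so the output biases agree as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ``if'' direction follows from Theorem~\ref{thm:suff}. For the converse, we prove the following statement by induction on $l$:
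\begin{quote}
If $\Theta\in\cZ\cap\cU_l$ and $z^k\in J$ almost everywhere for all $k<l$, then the two color laws agree.
\end{quote}
The case $l=1$ is Lemma~\ref{lem:trees}, and the case $l=L+1$ is the theorem.

Let $\Theta$ satisfy the hypothesis for $l+1$. Exhaust $J$ by increasing compact sets $K_n$, and fix $s_0\in K_1$. By Lemma~\ref{lem:move}, we may change $b^l$ so as to reset $z^l$ to $s_0$ wherever $z^l\notin K_n$. This gives pairs $\Theta_n\in\cZ$ whose earlier layers are unchanged.

The new biases are uniformly bounded and converge almost everywhere to $b^l$. As the kernels are bounded, the preactivations of all later layers converge in $L^\infty$. Hence $\Theta_n\in\cU_l$ for large $n$, and its two color laws agree by the induction hypothesis. By dominated convergence, the tree moments of $\Theta_n$ tend to those of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
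Theorems~\ref{thm:compact} and~\ref{thm:suff} show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). By Theorem~\ref{thm:compact}, it is enough to show that any two subsequential limits $\mu(\theta)$ and $\mu(\theta')$, with $\theta,\theta'\in\cN_R$, are equal.

The proof of Theorem~\ref{thm:suff} shows that $\av{\varphi(z^l(0))}\in\cP$ for continuous $\varphi$. So the laws of $z^l(0)$ converge weakly along both subsequences. By uniform regularity and the portmanteau theorem, $\theta$ and $\theta'$ are regular.

By Theorem~\ref{thm:suff}, $\Psi(\theta,\pi)=\Psi(\theta',\pi)$ whenever $\Psi(\theta_n,\pi)$ converges. Both sides are analytic in $\pi$. So they agree on all runs of each length $T$ given by (iii). A shorter run can be padded by steps with zero rates. Hence $\theta\sim\theta'$, and Theorem~\ref{thm:main} gives $\mu(\theta)=\mu(\theta')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
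Suppose such partitions exist. By induction, every tree feature is constant on classes, with the same values in both networks. So the color laws agree, and $\theta\sim\theta'$.

Conversely, let $\theta\sim\theta'$. By Theorem~\ref{thm:main}, the color laws agree. Partition each hidden layer by color, so that (i) holds. There are finitely many colors, and features are closed under products. So the indicator of a class is a linear combination of tree features, the same one in both networks. Its image under $W^l$ or $(W^l)^*$ is again such a combination, which gives (ii).
\end{proof}

\end{document}
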